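\documentclass[fontsize=11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Robust Estimation of Change-Point Location under Slow Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
We study how much serial dependence is compatible with locating a small shift of size $\Delta_n$ with the optimal error $O_P(\Delta_n^{-2})$. Neither moments nor smoothness of the marginal distribution are assumed. For the Wilcoxon-type estimator we prove a finite-sample tail bound. It yields the optimal rate whenever the strong mixing coefficients $\alpha_k$ are summable, and we show that no non-summable mixing rate suffices for this estimator. We then apply the Wilcoxon statistic to recursively clipped block means. The resulting estimator uses no knowledge of the noise or of $\Delta_n$. It attains the optimal rate as soon as $\alpha_k=O((\log k)^{-a})$ for some $a>1$, also for near epoch dependent functionals. The exponent is sharp: for $a=1$ there is a Gaussian noise process for which no estimator attains this rate.\par
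KEYWORDS: Wilcoxon statistic; change-point estimator; strong mixing; near epoch dependence; optimal rate
\end{abstract}

\section{Introduction}

Once a level shift has been detected in a time series, one wants to know when it occurred. For independent Gaussian noise, a small shift $\Delta_n$ can be located up to an error of order $\Delta_n^{-2}$ and no better, see e.g.\ Verzelen et al.\ (2023). D\"umbgen (1991) derived rates for nonparametric estimators from independent data. Rates for dependent data were obtained, among others, by Bai (1994) for linear processes, by Chan et al.\ (2021) for mixing time series models, and by Cho and Kirch (2022) for multiple changes. Ben Hariz et al.\ (2007) treated nonparametric estimators for possibly nonstationary sequences with correlations of order $k^{-a}$. For a change of size $\Delta_n$ their bound is $|\Delta_n|^{-2/\min(a,1-\epsilon)}$, with an additional factor for uncountable classes of test functions. For $a\geq1$ they note that the loss $\epsilon$ can be replaced by a squared logarithm.

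Procedures that resist outliers can be built on the Wilcoxon statistic
\begin{equation}\label{W}
W_n(k)=\sum_{i=1}^k\sum_{l=k+1}^n h(X_i,X_l),\qquad h(x,y)=\tfrac12\sgn(y-x).
\end{equation}
Tests of this type for dependent data are due to Dehling et al.\ (2015, 2022). For a fixed split point, Dedecker and Sauli\`ere (2017) proved central limit theorems under summable dependence coefficients and showed that the normalisation can change without summability. Gerstenberger (2017) studied the estimator
\begin{equation}\label{khat}
\hat k=\min\Big\{k:\ |W_n(k)|=\max_{1\leq l<n}|W_n(l)|\Big\}
\end{equation}
of the change-point $k^*$, and Betken (2017) studied it for long-range dependent subordinated Gaussian processes. Theorem 2.1 of Gerstenberger (2017) is our starting point. It gives $|\hat k-k^*|=O_P(\Delta_n^{-2})$ if $k^*=[n\theta]$, $\Delta_n\to0$ and $n\Delta_n^2\to\infty$. There the noise is $L_1$ near epoch dependent on an absolutely regular process, with mixing coefficients and approximation constants satisfying
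\begin{equation}\label{old}
\sum_{k\geq1}k^2\big(\beta_k+\sqrt{a_k}\big)<\infty .
\end{equation}
The theorem also requires a marginal distribution function with bounded second derivative and a Lipschitz condition on the distributions of differences.

In this paper we show that the rate $\Delta_n^{-2}$ survives far stronger dependence. There are two different thresholds. For the estimator $\hat k$ the threshold is summability of the strong mixing coefficients $\alpha_k$. If $\alpha_k=O(k^{-a})$ with $a<1$, its worst-case rate is exactly $|\Delta_n|^{-1-1/a}$. For the estimation problem itself the threshold is logarithmic. Our main result provides a block Wilcoxon estimator that has the rate $\Delta_n^{-2}$ whenever
\begin{equation}\label{new}
\sum_{k\geq3}\frac{\alpha_k(\log\log k)^4}{k}<\infty ,
\end{equation}
in particular under every polynomial mixing rate. In contrast, $\alpha_k=O(1/\log k)$ is not enough for any estimator.

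Several tools are borrowed. As in Gerstenberger (2017), we compare $W_n(k)$ with $W_n(k^*)$ by means of a H\'ajek--R\'enyi type inequality. Ours rests on the martingale approximation of Gordin (1969) and is related to the deviation bounds of Dedecker and Merlev\`ede (2017). The block summaries are modelled on the remedian of Rousseeuw and Bassett (1990); for the one-step median of means under strong mixing see Lovas and Tukora (2026). We analyse them by a variance recursion like that of Ibragimov (1975) for $\rho$-mixing sums, together with a tail recursion in the manner of Hoffmann-J{\o}rgensen (1974). Counterexamples with long runs are familiar from central limit theory, see Doukhan et al.\ (1994). Strongly mixing Gaussian processes with unbounded spectral density, and the way we bound their mixing coefficients, go back to Helson and Sarason (1967) and Ibragimov and Rozanov (1978).

Section \ref{main} defines the estimators and states the results. Section \ref{proofs} collects properties of the Wilcoxon statistic and of the block summaries and proves the theorems. The auxiliary results needed there are proved in Section \ref{aux}, and those taken from the literature are listed in Section \ref{lit}.

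\section{Definitions, assumptions and main results}\label{main}

We observe
\begin{equation}\label{model}
X_i=\begin{cases}Y_i+\mu,&1\leq i\leq k^*,\\ Y_i+\mu+\Delta_n,&k^*<i\leq n,\end{cases}
\end{equation}
where $\mu$, $\Delta_n\neq0$ and $1\leq k^*<n$ are unknown. The noise $(Y_i)_{i\in\mathbb Z}$ has an arbitrary marginal distribution function $F$. Its dependence is described through a process $(Z_i)$ such that $(Y_i,Z_i)_{i\in\mathbb Z}$ is strictly stationary. The choice $Z_i=Y_i$ is allowed. We put $\cF_i=\sigma(Z_t,\,t\leq i)$ and write $[x]$ for the integer part of $x$.

\begin{assumption}\label{A1}
\begin{enumerate}[a)]
\item $k^*=[n\theta]$ for some $0<\theta<1$.
\item $n\Delta_n^2\to\infty$ as $n\to\infty$.
\end{enumerate}
\end{assumption}

The shift may thus shrink, stay fixed or grow.

\begin{definition}
The strong mixing coefficients of $(Z_i)$ are
\[
\alpha_k=\sup\big\{|\p(A\cap B)-\p(A)\p(B)|:\ A\in\cF_0,\ B\in\sigma(Z_t,\,t\geq k)\big\}.
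\]
The coefficient of absolute regularity $\beta_k\geq\alpha_k$ is the total variation distance between the joint law of $(Z_t)_{t\leq0}$ and $(Z_t)_{t\geq k}$ and the product of their laws.
\end{definition}

\begin{definition}
The process $(Y_i)$ is near epoch dependent (NED) on $(Z_i)$ with approximation constants $a_q\downarrow0$ if there are measurable functions $f_q$ such that the variables $Y_i^{(q)}=f_q(Z_{i-q},\ldots,Z_{i+q})$ satisfy
\[
\E\min\big(|Y_0-Y_0^{(q)}|,1\big)\leq a_q,\qquad q\geq0 .
\]
\end{definition}

This is a version of near epoch dependence in probability, see Dehling et al.\ (2017). It follows from $L_1$ NED but needs no moments. For instance, it covers AR(1) processes with Cauchy innovations. For $\hat k$ we use the following coefficients.

\begin{definition}\label{defgamma}
Numbers $1=\gamma_0\geq\gamma_1\geq\ldots$ are called dependence coefficients of $(Y_i)$ if, for every $x\in\R$, the variables $\xi_i=1_{\{Y_i\leq x\}}-F(x)$ satisfy
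\begin{equation}\label{gamma}
\E\big|\E(\xi_k|\cF_0)\big|\leq\gamma_k,\qquad \E\big|\xi_{-k}-\E(\xi_{-k}|\cF_0)\big|\leq\gamma_k,\qquad k\geq0 .
\end{equation}
We write $\Gamma(x)=\sum_{0\leq k\leq x}\gamma_k$.
\end{definition}

For $Z_i=Y_i$ the second condition is void, and the first bounds the $\alpha$-dependence coefficient used by Dedecker and Sauli\`ere (2017).

\begin{example}\label{ex}
If $Z_i=Y_i$, we can take $\gamma_k=2\alpha_k$, $k\geq1$, by (\ref{approx}) below. Next let $(Y_i)$ be NED and let $F$ be Lipschitz. Then
\[
\E\big|1_{\{Y_0\leq x\}}-1_{\{Y_0^{(q)}\leq x\}}\big|\leq\p\big(|Y_0-x|\leq\sqrt{a_q}\big)+\p\big(|Y_0-Y_0^{(q)}|>\sqrt{a_q}\big)\leq C\sqrt{a_q}.
\]
By (\ref{approx}) we can take $\gamma_k=\min(1,2\alpha_q+2C\sqrt{a_q})$ with $q=[k/2]$, $k\geq1$.
\end{example}

Let $Y,Y'$ be independent with distribution $F$. The Wilcoxon statistic measures the shift by $\delta_n=\E h(Y,Y'+\Delta_n)$. For every $F$ there is $c_F>0$ such that
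\begin{equation}\label{deltalow}
|\delta_n|\geq\tfrac12\p\big(|Y-Y'|<|\Delta_n|\big)\geq c_F\bar\Delta_n,\qquad \bar\Delta_n=\min\big(|\Delta_n|,\tfrac12\big).
\end{equation}
The first inequality holds because $Y-Y'$ is symmetric. For the second, cover a fixed interval of $F$-mass at least $1/2$ by $O(1/\bar\Delta_n)$ disjoint half-open intervals of length $\bar\Delta_n$ and apply the Cauchy--Schwarz inequality to their masses.

Our first result holds for every sample size and every position of the change.

\begin{theorem}\label{T1}
Let $X_1,\ldots,X_n$ follow (\ref{model}), let $(Y_i)$ have dependence coefficients $\gamma_k$, and put $\tau=\min(k^*,n-k^*)/n$. There is an absolute constant $C$ such that
\begin{equation}\label{tail}
\p\big(|\hat k-k^*|\geq m\big)\leq C\,\frac{\Gamma(m\tau|\delta_n|)}{m\tau^2\delta_n^2},\qquad m>0 .
\end{equation}
For continuous $F$ the same holds with the kernel $1_{\{x\leq y\}}-1/2$ in place of $h$.
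\end{theorem}

Put $r_1(d)=d^{-2}\log(1/d)$, and $r_a(d)=d^{-1-1/a}$ for $0<a<1$.

\begin{coro}\label{C1}
Let Assumption \ref{A1} hold.
\begin{enumerate}[(i)]
\item If $\sum_k\gamma_k<\infty$, then $|\hat k-k^*|=O_P(1+\Delta_n^{-2})$.
\item If $\gamma_k=O(k^{-a})$ with $0<a\leq1$, then $|\hat k-k^*|=O_P(r_a(\bar\Delta_n))$.
\end{enumerate}
\end{coro}

By Example \ref{ex}, part (i) contains Theorem 2.1 of Gerstenberger (2017) and weakens (\ref{old}) to $\sum_k(\alpha_k+\sqrt{a_k})<\infty$. The next theorem shows that neither the summability condition in (i) nor the rates in (ii) can be improved, even for absolutely regular noise with normal marginals.

\begin{theorem}\label{T2}
Let $0<\theta<1$, $1\geq b_1\geq b_2\geq\ldots$, $b_k\to0$ and $\sum_kb_k=\infty$. There is a stationary process $Y_i=Z_i$ with standard normal marginals, with $\beta_k\leq b_k$ and with uniformly bounded densities of $Y_0-Y_k$, $k\geq1$, and there is a positive sequence $\Delta_n\to0$ with $n\Delta_n^2\to\infty$, such that for $k^*=[n\theta]$ the sequence $\Delta_n^2|\hat k-k^*|$ is not bounded in probability. If $b_k=k^{-a}$ with $0<a\leq1$, then moreover, for some $c>0$,
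\[
\liminf_{n\to\infty}\p\big(|\hat k-k^*|>c\,r_a(\Delta_n)\big)>0 .
\]
\end{theorem}

We now construct an estimator that avoids this loss. For three numbers with mean $\bar x$ and median $\tilde x$, and for $t>0$, define the clipped mean
\[
\phi_t(x_1,x_2,x_3)=\med(\tilde x-t,\ \bar x,\ \tilde x+t).
\]
For $j\geq0$ let
\[
\ell_j=3^{j+1}-2^{j+1},\qquad \lambda_j=\log^2(j+3),
\]
so that $\ell_0=1$, $\ell_{j+1}=3\ell_j+2^{j+1}$ and $3^j\leq\ell_j\leq3^{j+1}$. For a scale $s\in\{1,2,4,8,\ldots\}$ define $T_{s,j}:\R^{\ell_j}\to\R$ by $T_{s,0}(x)=x$ and
\begin{equation}\label{T}
T_{s,j+1}(x)=\phi_{t}\big(T_{s,j}(x^{1}),T_{s,j}(x^{2}),T_{s,j}(x^{3})\big),\qquad t=s\lambda_j3^{-j/2}.
\end{equation}
Here $x^1,x^2,x^3$ are the first three consecutive blocks of length $\ell_j$ of $x$. The last $2^{j+1}$ coordinates of $x$ are not used. Put $N_j=[n/\ell_j]$ and
\[
X_r^{s,j}=T_{s,j}(X_{(r-1)\ell_j+1},\ldots,X_{r\ell_j}),\qquad
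W_{s,j}(k)=\sum_{r=1}^k\sum_{r'=k+1}^{N_j}h_j\big(X_r^{s,j},X_{r'}^{s,j}\big).
\]
The kernel $h_j(x,y)=\int_0^1\!\int_0^1h(x+3^{-j/2}u,\,y+3^{-j/2}v)\,du\,dv$ is a slightly smoothed Wilcoxon kernel. Let $\hat k_{s,j}$ be the smallest maximiser of $|W_{s,j}(k)|$ over $1\leq k<N_j$.

We call a pair $(s,j)$ with $3^{j+s}\leq n$ \emph{accepted} if
\begin{equation}\label{accept}
|W_{s,j}(k)|\geq\tfrac14\,k(N_j-k)\quad\text{for some integer $k$ with }\sqrt{N_j}\leq k\leq N_j-\sqrt{N_j}.
\end{equation}
Among the accepted pairs we select the one with the smallest $j+s$, and in case of ties the one with the smallest $s$. The \emph{block Wilcoxon estimator} is
\begin{equation}\label{kcheck}
\check k=\ell_j\,\hat k_{s,j}\quad\text{for the selected pair }(s,j).
\end{equation}
If no pair is accepted, we set $\check k=\hat k$. The estimator is a function of the data alone.

\begin{assumption}\label{A2}
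$(Y_i)$ is NED on $(Z_i)$ with $a_k=O(k^{-3})$, and the strong mixing coefficients of $(Z_i)$ satisfy (\ref{new}).
\end{assumption}

This assumption follows from (\ref{old}). It also holds for every stationary process $Y_i=Z_i$ with $\alpha_k=O((\log k)^{-a})$, $a>1$. The following theorem is our main result.

\begin{theorem}\label{T3}
Let $X_1,\ldots,X_n$ follow (\ref{model}) with arbitrary $F$, and let Assumptions \ref{A1} and \ref{A2} hold. Then
\begin{equation}\label{rate}
|\check k-k^*|=O_P\Big(1+\frac1{\Delta_n^2}\Big),\qquad \Big|\frac{\check k}{n}-\theta\Big|=O_P\Big(\frac1n+\frac1{n\Delta_n^2}\Big).
\end{equation}
\end{theorem}

For example, if $\alpha_k=O(k^{-1/10})$ and $\Delta_n\downarrow0$, the error of $\hat k$ can be of order $\Delta_n^{-11}$, while that of $\check k$ is $O_P(\Delta_n^{-2})$. The reason is that a shift of the data shifts every block summary by the same amount. The summaries therefore need not estimate a fixed functional of $F$. It is enough that they concentrate at rate $\ell_j^{-1/2}$ around some centre, which may change with $j$.

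Finally, logarithmic mixing is the limit for all estimators. Let $\p_k$ denote probability in (\ref{model}) with $k^*=k$, where $k=0$ is also allowed.

\begin{theorem}\label{T4}
Let $b_k\downarrow0$, $1/k\leq b_k\leq1$ and $\sum_kb_k/k=\infty$, for example $b_k=1/(1+\log k)$. There is a centred stationary Gaussian process $Y_i=Z_i$ with $\alpha_k=O(b_k)$ that has the following property. Let $\Delta_n\to0$ and $n\Delta_n^2\to\infty$, and let $\tilde k_n$ be any estimators, which may depend on $\mu$, $\Delta_n$ and the law of the noise. Then, for every $M>0$,
\begin{equation}\label{imposs}
\frac1n\sum_{k=0}^{n-1}\p_k\big(|\tilde k_n-k|\leq M\Delta_n^{-2}\big)\to0 .
\end{equation}
Consequently, for almost every $\theta\in(0,1)$ and $k^*=[n\theta]$, the sequence $\Delta_n^2|\tilde k_n-k^*|$ is not bounded in probability.
\end{theorem}

Hence the rate $\Delta_n^{-2}$ is attainable for all stationary noise processes with $\alpha_k=O((\log k)^{-a})$ if and only if $a>1$. On a finer scale, the series in Theorems \ref{T3} and \ref{T4} differ by the factor $(\log\log k)^4$, and we do not close this gap. Theorem \ref{T3} is an asymptotic statement, and the constants in the definition of $\check k$ have not been tuned for finite samples.

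\section{Useful properties of the Wilcoxon statistic and proofs of Theorems \ref{T1}--\ref{T4}}\label{proofs}

Below, $C$ and $c$ are positive constants whose values may change from line to line, and $u\asymp v$ means $cv\leq u\leq Cv$.

\subsection{Lipschitz property of the Wilcoxon functional}

For probability measures $Q_1,Q_2$ on $\R$ let $w(Q_1,Q_2)=\iint h(x,y)\,Q_1(dx)Q_2(dy)$. Then $w(Q_1,Q_1)=0$. For a finite measure $H$ and a finite signed measure $\nu$ put
\[
\|\nu\|_H=\int\Big(\big|\nu((-\infty,x])\big|+\big|\nu((-\infty,x))\big|\Big)H(dx).
\]
The following deterministic bound takes the place of the Hoeffding decomposition.

\begin{lemma}\label{Lip}
Let $Q_1,Q_2,Q_1',Q_2'$ be probability measures and $H=Q_1+Q_2$. Then
\[
|w(Q_1',Q_2')-w(Q_1,Q_2)|\leq4\|Q_1'-Q_1\|_H+4\|Q_2'-Q_2\|_H .
\]
\end{lemma}

\begin{proof}
Let $(U_1,U_1')$ and $(U_2,U_2')$ be independent pairs, where $U_i$ and $U_i'$ are the quantile functions of $Q_i$ and $Q_i'$ evaluated at the same uniform variable. Write $\langle u,v\rangle$ for the closed interval with endpoints $u,v$. Put $I_i=\langle U_i,U_i'\rangle$ if $U_i\neq U_i'$, and $I_i=\emptyset$ otherwise. If $x\in I_i$, then $(-\infty,x]$ or $(-\infty,x)$ contains exactly one of $U_i,U_i'$. For such a half-line $A$ this has probability $|Q_i'(A)-Q_i(A)|$. Hence $\E H(I_i)\leq\|Q_i'-Q_i\|_H$.

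Suppose that $\sgn(U_2-U_1)\neq\sgn(U_2'-U_1')$. Then $\langle U_1,U_1'\rangle$ and $\langle U_2,U_2'\rangle$ intersect and are not both degenerate. Thus $\langle U_1,U_2\rangle\subset I_1\cup I_2$, so that $H(\langle U_1,U_2\rangle)\leq2H(I_i)$ for $i=1$ or $i=2$.

For fixed $u$ and $r\geq0$, the set $\{v\geq u:H([u,v])\leq r\}$ is empty or an increasing union of intervals of $H$-measure at most $r$. The same holds to the left of $u$. Therefore $H(\{v:H(\langle u,v\rangle)\leq r\})\leq2r$. Since $Q_2\leq H$, conditioning on $(U_1,U_1')$ gives
\[
\p\big(H(\langle U_1,U_2\rangle)\leq2H(I_1)\big)\leq4\E H(I_1),
\]
and likewise for $I_2$. The lemma follows because $h(x,y)$ depends only on $\sgn(y-x)$ and $|h|\leq1/2$.
\end{proof}

To treat $W_n$ and $W_{s,j}$ together, we consider sequences $(\nu_i)$ of random probability measures on $\R$ that are jointly stationary with a process generating a filtration $(\cF_i)$. Let $Q=\E\nu_0$ be the mean measure. We say that $(\nu_i)$ has dependence coefficients $\gamma_k$ if (\ref{gamma}) holds for $\xi_i=(\nu_i-Q)((-\infty,x])$ and all $x$. Point masses at $Y_i$ give Definition \ref{defgamma}. Translating all $\nu_i$ by a constant does not change the coefficients.

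\subsection{Dependence properties of the block summaries}

The function $\phi_t$ is nondecreasing in each argument and commutes with the addition of a constant to all arguments. By induction the same is true of $T_{s,j}$. Hence $|T_{s,j}(x)-T_{s,j}(y)|\leq\max_i|x_i-y_i|$, where the maximum runs over the $3^j$ coordinates that $T_{s,j}$ uses. Also $T_{s,j}(0)=0$. Let
\[
V_r=V_r^{s,j}=T_{s,j}(Y_{(r-1)\ell_j+1},\ldots,Y_{r\ell_j}),\qquad r\in\mathbb Z,
\]
and define $V_r^{(q)}$ in the same way from $(Y_i^{(q)})$. Then
\begin{equation}\label{Vapprox}
\E\min\big(3^{j/2}|V_r-V_r^{(q)}|,1\big)\leq3^{3j/2}a_q .
\end{equation}
Put
\[
q_j=[2^j/3],\qquad\varrho_j=\alpha_{q_j}+3^{3j/2}a_{q_j},\qquad\omega(y)=y^{-1/2}+\alpha_{[\sqrt y]}.
\]

\begin{lemma}\label{blocks}
Let Assumption \ref{A2} hold.
\begin{enumerate}[(i)]
\item $\sum_j\lambda_{j+1}^2\varrho_j<\infty$, $\ j\varrho_j\to0$, and $\omega(y)\log y\log\log y\to0$ as $y\to\infty$.
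\item If $u:\R\to[-1,1]$ has Lipschitz constant at most $L3^{j/2}$, $L\geq1$, then $|\Cov(u(V_r),u(V_{r'}))|\leq8L\varrho_j$ for $r\neq r'$.
\item The uniform distributions on $[V_r,V_r+3^{-j/2}]$, $r\in\mathbb Z$, have dependence coefficients with respect to $(\cF_{r\ell_j})_r$ whose partial sums $\Gamma_j$ satisfy
\[
\Gamma_j(x)/x\leq C\big(1/x+\omega(x\ell_j)\big),\qquad x\geq1,
\]
where $C$ does not depend on $s$, $j$ or $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} The sequence $\alpha_k$ is nonincreasing. Grouping the terms of (\ref{new}) over $q_{j-1}<k\leq q_j$ gives $\sum_j\lambda_{j+1}^2\alpha_{q_j}<\infty$. The sum of the terms with $\sqrt K\leq k\leq K$ tends to zero, so $\alpha_K\log K(\log\log K)^4\to0$. Finally, $3^{3j/2}a_{q_j}$ decays geometrically because $3^{3/2}<8$.

\textit{(ii)} Time points used by $V_r$ and by $V_{r'}$ are at least $2^j$ apart. For $q=q_j$, the variables $V_r^{(q)}$ and $V_{r'}^{(q)}$ therefore depend on stretches of $(Z_t)$ that are at least $q$ apart. Lemma \ref{cov} gives $|\Cov(u(V_r^{(q)}),u(V_{r'}^{(q)}))|\leq4\alpha_q$. Returning to $V_r$ and $V_{r'}$ changes the covariance by at most $4\E|u(V_r)-u(V_r^{(q)})|\leq8L3^{3j/2}a_q$, by (\ref{Vapprox}).

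\textit{(iii)} The mass that the uniform distribution gives to a fixed half-line is a $[0,1]$-valued function of $V_r$ with Lipschitz constant $3^{j/2}$. Let $k\geq2$ and $q=[k\ell_j/4]$. Then $V_k^{(q)}$ is a function of $(Z_t)_{t\geq q}$, the variable $V_{-k}^{(q)}$ is $\cF_0$-measurable, and $3^{3j/2}a_q\leq Ck^{-3}$. By (\ref{Vapprox}) and (\ref{approx}) we may take the coefficients $\min(1,2\alpha_{[k\ell_j/4]}+Ck^{-3})$, $k\geq1$, with $C\geq1$. Let $y=x\ell_j$. At most $4x/\sqrt y$ indices $k\geq1$ satisfy $k\ell_j<4\sqrt y$. For all others, $\alpha_{[k\ell_j/4]}\leq\alpha_{[\sqrt y]}$. Summation over $k\leq x$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{T1} and Corollary \ref{C1}}

Apply Proposition \ref{P1}(ii) below with $N=n$, $\kappa=k^*$ and $\nu_i$ equal to the point mass at $X_i$. Then $W=W_n$ and $\delta=\delta_n$, which gives (\ref{tail}). That proposition uses only three properties of the kernel: it is a function of $\sgn(y-x)$, it is bounded by $1/2$ in absolute value, and $w(Q_i,Q_i)=0$ for the two marginal laws. For continuous $F$, the kernel $1_{\{x\leq y\}}-1/2$ has these properties and leads to the same $\delta_n$.

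For the corollary, note that $\tau\to\min(\theta,1-\theta)$ and $|\delta_n|\leq1/2$. Let $M\geq1$. In case (i), the choice $m=M\delta_n^{-2}$ makes the right side of (\ref{tail}) at most $C/M$. In case (ii) take $m=Mr_a(|\delta_n|)$. The right side is then at most $C(1+\log M)/M$ for $a=1$ and at most $CM^{-a}$ for $a<1$. It remains to use (\ref{deltalow}). \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

Unless $b_k=k^{-a}$, replace $b_k$ by $\min(b_k,1/k)$. The series still diverges, by Cauchy's condensation test. In either case $B(x)=\sum_{k=1}^xb_k$ satisfies
\begin{equation}\label{B}
B(x)\to\infty,\qquad B(x)/x\to0,\qquad\limsup_{x\to\infty}xb_x/B(x)<1 .
\end{equation}

\textit{The process.} Let $(L_i)$, $(\zeta_i)$ and $(\xi_i)$, $i\in\mathbb Z$, be independent i.i.d.\ sequences. Here $\zeta_i$ is a uniform random sign, $\xi_i$ is standard normal, and
\[
\p(L_i=l)=\frac{b_l-b_{l+1}}{2l},\qquad l\geq2 .
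\]
The remaining mass, which is at least $3/4$, is put on $l=1$. For $k\geq1$,
\begin{equation}\label{cover}
\p(i+L_i>k\text{ for some }i\leq0)\leq\E(L_0-k)^+\leq b_{k+1}/2 .
\end{equation}
Hence $\pi(t)=\min\{i\leq t:i+L_i>t\}$ is almost surely finite, and $\p(\pi(t)=t)\geq1/2$. Set
\[
Y_t=\zeta_{\pi(t)}|\xi_t| .
\]
This process is stationary and ergodic, and $Y_t$ has the standard normal distribution function $\Phi$. The density of $(Y_0,Y_k)$ is at most $2\Phi'(u)\Phi'(v)$, so the density of $Y_0-Y_k$ is at most $1$.

Construct $(Y_t')$ in the same way after replacing all variables with index $i\leq0$ by independent copies. Then $(Y_t')$ has the law of $(Y_t)$ and is independent of $(Y_t)_{t\leq0}$. It agrees with $(Y_t)$ for $t\geq k$ unless the event in (\ref{cover}) occurs in one of the two constructions. Thus $\beta_k\leq b_k$.

\textit{Partial sums.} Let $S_0=0$ and $S_t-S_{t-1}=\Phi(Y_t)-1/2$ for $t\in\mathbb Z$. For a large integer $x$ put
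\[
m=\lceil x^2/B(x)\rceil,\qquad K=\E L_0^21_{\{L_0\leq x\}}.
\]
Summation by parts gives $(B(x)-xb_{x+1})/2\leq K\leq1+B(x)$. By (\ref{B}) we get $mK\asymp x^2$ and $m/x\to\infty$. Consider
\[
\Lambda=\sum_{i=1}^{m-x}1_{\{\pi(i)=i,\ L_i\leq x\}}\Big(\sum_{t=i}^{i+L_i-1}\big(\Phi(|\xi_t|)-\tfrac12\big)\Big)^2 .
\]
The event $\{\pi(i)=i\}$ is independent of $L_i$, and $\Phi(|\xi_t|)-1/2$ has mean $1/4$. Hence $\E\Lambda\geq(m-x)K/32\geq cx^2$. Since $\Lambda\leq\sum_{i=1}^mL_i^21_{\{L_i\leq x\}}$, we also have $\E\Lambda^2\leq(mK)^2+mKx^2\leq Cx^4$. Lemma \ref{PZ} gives $\p(\Lambda\geq cx^2)\geq c$.

If $\pi(i)=i$, then $\pi(t)=i$ exactly for $i\leq t<i+L_i$. Given $(L_i)$ and $(\xi_i)$, the variable $S_m$ is therefore a linear combination of independent signs with variance at least $\Lambda$. By Lemma \ref{PZ} again, there are $c_1,c_2\in(0,1)$ such that $\p(S_m\leq-3c_1x)\geq2c_2$ for all large $x$.

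Let $0<c_3<1$ and $m'=c_3m$. We have $\Phi(Y_t)-1/2=-\int(1_{\{Y_t\leq y\}}-\Phi(y))\,d\Phi(y)$, and $\Gamma(x)\leq1+2B(x)$ by Example \ref{ex}. Apply Lemma \ref{HR} with $H=\Phi$, with $m'$ in place of $m$ and with $\epsilon=c_1x/m'$. For large $x$ this gives
\[
\p\Big(\max_{|r|\leq m'}|S_r|>c_1x\Big)\leq\frac{Cm'\Gamma(x)}{c_1^2x^2}\leq\frac{Cc_3}{c_1^2}.
\]
Fix $c_3$ so small that the right side is at most $c_2$. Then, for all large $x$,
\begin{equation}\label{event}
\p\Big(S_m\leq-3c_1x,\ \max_{|r|\leq m'}|S_r|\leq c_1x\Big)\geq c_2 .
\end{equation}

\textit{The estimator.} Keep $x$ and $\Delta=c_1x/m$ fixed and let $n\to\infty$. By stationarity we may write $X_{k^*+t}=Y_t+\Delta1_{\{t>0\}}$. Antisymmetry of $h$ gives $W_n(k)-W_n(k-1)=\sum_{l=1}^nh(X_k,X_l)$. By the Glivenko--Cantelli theorem for ergodic sequences, almost surely and uniformly in $y$,
\[
\frac1n\sum_{l=1}^nh(y,X_l)\to\frac12-\theta\Phi(y)-(1-\theta)\Phi(y-\Delta),
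\]
and $W_n(k^*)/n^2$ has a positive limit. As $\Phi'<0.4$, with probability tending to one we have, for all $|r|\leq m$,
\[
W_n(k^*+r)>0,\qquad\Big|\frac{W_n(k^*+r)-W_n(k^*)}{n}+S_r\Big|\leq\frac{m\Delta}2=\frac{c_1x}2 .
\]
On the event in (\ref{event}) this implies $W_n(k^*+m)>|W_n(k^*+r)|$ for all $|r|\leq m'$. Hence $\liminf_n\p(|\hat k-k^*|>c_3m)\geq c_2$.

Now let $x=x_n\to\infty$ so slowly that this probability stays above $c_2/2$ and $n\Delta_n^2\to\infty$. We have $\Delta\asymp B(x)/x\to0$ and $m\Delta^2\asymp B(x)\to\infty$, which proves the first claim. If $b_k=k^{-a}$ with $a<1$, then $\Delta\asymp x^{-a}$ and $m\asymp x^{1+a}$. If $a=1$, then $B(x)\asymp\log x\asymp\log(1/\Delta)$. In both cases $m\asymp r_a(\Delta)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

For a pair $(s,j)$ let $\kappa_j=[k^*/\ell_j]$. Then $X_r^{s,j}=V_r+\mu$ for $r\leq\kappa_j$ and $X_r^{s,j}=V_r+\mu+\Delta_n$ for $r\geq\kappa_j+2$. Let $\nu_r$ be the uniform distribution on $[X_r^{s,j},X_r^{s,j}+3^{-j/2}]$. Since $h_j(X_r^{s,j},X_{r'}^{s,j})=w(\nu_r,\nu_{r'})$, Proposition \ref{P1} applies to $W=W_{s,j}$ with $N=N_j$, $\kappa=\kappa_j$, $\Gamma=\Gamma_j$ and
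\[
\delta=\delta_{s,j}=\E h_j(V,V'+\Delta_n),
\]
where $V,V'$ are independent copies of $V_1^{s,j}$.

\textit{A pair with a strong signal.} Take $s_0$ and $j_0$ from Proposition \ref{P2}. Let $j_n$ be the smallest $j\geq j_0$ with $3^{j/2}|\Delta_n|>2s_0+1$. For the pair $(s_0,j_n)$ we have $|V-V'|\leq2s_03^{-j_n/2}$ with probability at least $0.9$. On this event $h_{j_n}(V,V'+\Delta_n)=\frac12\sgn\Delta_n$. Thus
\begin{equation}\label{strong}
|\delta_{s_0,j_n}|\geq0.4 .
\end{equation}
Put $J=j_n+s_0$. By the choice of $j_n$ and Assumption \ref{A1},
\begin{equation}\label{J}
3^J\leq C(1+\Delta_n^{-2})=o(n).
\end{equation}
Let $\cP$ be the set of pairs with $j+s\leq J$. Uniformly over $\cP$ we have $\ell_j\leq3^J$, $N_j\to\infty$ and $\kappa_j/N_j\to\theta$. Since $s$ runs through the powers of two,
\begin{equation}\label{count}
|\cP|\leq J(1+\log_2J),\qquad\sum_{(s,j)\in\cP}\ell_j^{1/2}\leq C3^{J/2},\qquad\sum_{(s,j)\in\cP}\ell_j\leq C3^{J}.
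\end{equation}

\textit{The selected pair.} Apply Proposition \ref{P1}(i) to each pair in $\cP$, with $m=\sqrt{N_j}$ and $\epsilon=1/8$. Outside an event $\Omega_n$ we obtain, for all $(s,j)\in\cP$ and $\sqrt{N_j}\leq k\leq N_j-\sqrt{N_j}$,
\begin{equation}\label{unif}
\Big|\frac{W_{s,j}(k)}{k(N_j-k)}-\delta_{s,j}\,\frac{\min(k,\kappa_j)(N_j-\max(k,\kappa_j))}{k(N_j-k)}\Big|\leq\frac18 .
\end{equation}
We have $N_j\geq n/(2\ell_j)$ and $\ell_j\sqrt{N_j}\geq\sqrt{n/2}$. By Lemma \ref{blocks}(i), (iii) and by (\ref{J}), (\ref{count}),
\[
\p(\Omega_n)\leq C\sum_{(s,j)\in\cP}\frac{\Gamma_j(\sqrt{N_j})}{\sqrt{N_j}}
\leq C\Big(\frac{3^J}n\Big)^{1/2}+C\,\omega\big(\sqrt{n/2}\big)\log n\log\log n\to0 .
\]
The factor of $\delta_{s,j}$ in (\ref{unif}) lies in $[0,1]$ and equals $1$ at $k=\kappa_j$. For large $n$, outside $\Omega_n$ the pair $(s_0,j_n)$ is therefore accepted, by (\ref{strong}). Moreover, every accepted pair in $\cP$ has $|\delta_{s,j}|\geq1/8$. So the selected pair belongs to the nonrandom set
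\[
\cP'=\{(s,j)\in\cP:\ |\delta_{s,j}|\geq1/8\}.
\]

\textit{The rate.} Let $M\geq16$ and $y=M3^J$. Apply Proposition \ref{P1}(ii) with $m=y/\ell_j$ to each pair in $\cP'$. For large $n$, Lemma \ref{blocks}(iii) and (\ref{count}) give
\begin{align*}
\sum_{(s,j)\in\cP'}\p\big(\ell_j|\hat k_{s,j}-\kappa_j|\geq y\big)&\leq C\sum_{(s,j)\in\cP}\Big(\frac{\ell_j}y+\omega(y)\Big)\\
&\leq\frac CM+C\sup_{z\geq M}\omega(z)\log z\log\log z .
\end{align*}
Here we used $J\leq\log y$, and $C$ depends neither on $n$ nor on $M$. By Lemma \ref{blocks}(i) the right side tends to zero as $M\to\infty$. Since $|\ell_j\kappa_j-k^*|\leq3^J$ on $\cP$, we conclude that
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\p\big(|\check k-k^*|>(M+1)3^J\big)=0 .
\]
Together with (\ref{J}) this proves (\ref{rate}). \hfill$\Box$

\subsection{Proof of Theorem \ref{T4}}

\textit{The process.} Let $c_k=b_{k^2}/(2k)$. Then $kc_k\leq1/2$ is nonincreasing, and $\sum_kc_k=\infty$ by Cauchy's condensation test. For $0<|t|\leq\pi$ define real functions $u,v$ by
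\[
u(t)+\mathrm iv(t)=\sum_{k\geq1}c_ke^{\mathrm ikt},
\]
and denote the partial sums over $k\leq p$ by $u_p$ and $v_p$. Summation by parts gives $|\sum_{k=p}^{p'}c_ke^{\mathrm ikt}|\leq\pi c_p/|t|\leq\pi/2$ for $p'\geq p>1/|t|$. Also $\sum_{k\leq1/|t|}c_k(1-\cos kt)\leq1$. Hence
\[
u(t)\geq\sum_{k\leq1/|t|}c_k-C,\qquad\sup_pe^{u_p(t)}\leq C|t|^{-1/2}.
\]
The even function $f=e^u$ is thus integrable and bounded away from zero, and $f(t)\to\infty$ as $t\to0$. Let $(Y_i)$ be the centred Gaussian process with $\E Y_0Y_l=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ilt}f(t)\,dt$.

\textit{The mixing rate.} The function $fe^{\mathrm iv}$ is the dominated limit of $\exp(\sum_{k\leq p}c_ke^{\mathrm ikt})$. Therefore
\begin{equation}\label{analytic}
\int_{-\pi}^\pi e^{\mathrm ilt}f(t)e^{\mathrm iv(t)}\,dt=0,\qquad l\geq1 .
\end{equation}
The partial sums of $\sum_k\sin(kt)/k$ are uniformly bounded. Summation by parts thus gives $\|v_p\|_\infty\leq C$ and $\|v-v_p\|_\infty\leq Cb_{(p+1)^2}$. Given $k\geq2$, choose $p$ with $p^2<k\leq(p+1)^2$. The trigonometric polynomial $R=\sum_{l=0}^p(-\mathrm iv_p)^l/l!$ has degree less than $k$. Since $b_k\geq1/k$,
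\[
\|e^{-\mathrm iv}-R\|_\infty\leq Cb_k+C^{p+1}/(p+1)!\leq Cb_k .
\]
Consider finite real linear combinations $U=\sum_{l\geq0}x_lY_{-l}$ and $U'=\sum_{l\geq0}y_lY_{k+l}$. Write $\hat x(t)=\sum_lx_le^{\mathrm ilt}$, and define $\hat y$ likewise. By (\ref{analytic}),
\[
\E UU'=\frac1{2\pi}\int e^{\mathrm ikt}\hat x\hat yf\,dt=\frac1{2\pi}\int e^{\mathrm ikt}\hat x\hat y\,fe^{\mathrm iv}\,(e^{-\mathrm iv}-R)\,dt .
\]
The Cauchy--Schwarz inequality gives $|\E UU'|\leq Cb_k(\E U^2\,\E U'^2)^{1/2}$. By Theorem \ref{KR}, $\alpha_k\leq Cb_k$.

\textit{The lower bound.} Let $\Sigma$ be the covariance matrix of $(Y_1,\ldots,Y_n)$, and let $z\in\R^n$ be the indicator vector of $d$ consecutive indices. By Parseval's identity and the Cauchy--Schwarz inequality, for all $x\in\R^n$,
\[
(z^\top x)^2\leq I(d)\,x^\top\Sigma x,\qquad I(d)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin^2(dt/2)}{\sin^2(t/2)}\,\frac{1}{f(t)}\,\mathrm dt .
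\]
Thus $z^\top\Sigma^{-1}z\leq I(d)$. The function $1/f$ is bounded and tends to zero at the origin, so $I(d)=o(d)$ by Fej\'er's theorem. The Kullback--Leibler divergence between the laws of the sample under $\p_k$ and $\p_{k+d}$ is at most $\Delta_n^2I(d)/2$. By Pinsker's inequality, their total variation distance is at most $|\Delta_n|\sqrt{I(d)}/2$.

Fix $M$ and an integer $K\geq2$, and let $m=[M\Delta_n^{-2}]$ and $d=2m+1$. Then $d\to\infty$, $d=o(n)$ and $\epsilon_n=\max_{1\leq r<K}|\Delta_n|\sqrt{I(rd)}\to0$. The events $\{|\tilde k_n-k-rd|\leq m\}$, $0\leq r<K$, are disjoint. Hence, whenever $k+(K-1)d<n$,
\[
\sum_{r=0}^{K-1}\p_{k+rd}\big(|\tilde k_n-k-rd|\leq m\big)\leq1+K\epsilon_n .
\]
Up to fewer than $Kd$ points, $\{0,\ldots,n-1\}$ is a disjoint union of such progressions. The left side of (\ref{imposs}) is therefore at most $1/K+\epsilon_n+Kd/n$. As $K$ is arbitrary, (\ref{imposs}) follows.

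That left side equals $\int_0^1\p_{[n\theta]}(|\tilde k_n-[n\theta]|\leq M\Delta_n^{-2})\,d\theta$. By Fatou's lemma, for almost every $\theta$ the integrand has lower limit zero for all $M\in\mathbb N$. This is the last assertion. \hfill$\Box$

\section{Auxiliary results}\label{aux}

We first prove a H\'ajek--R\'enyi type inequality for the seminorm $\|\cdot\|_H$. Intervals of indices are understood as sets of integers.

\begin{lemma}\label{HR}
Let $(\nu_i)$ be a stationary sequence of random probability measures with mean $Q$ and dependence coefficients $\gamma_k$, and let $H(\R)\leq2$. Let $I_r=(0,r]$ for all $r$, or $I_r=(-r,0]$ for all $r$. Then, for $m>0$ and $0<\epsilon\leq1$,
\[
\p\bigg(\sup_{r\geq1}\frac{\|\sum_{i\in I_r}(\nu_i-Q)\|_H}{\max(r,m)}>\epsilon\bigg)\leq C\,\frac{\Gamma(\epsilon m)}{\epsilon^2m},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Since $\Gamma\geq1$, the bound is trivial if $\epsilon m<48$. So let $q=[\epsilon m/48]\geq1$. Write $\|\nu\|_H=\int|\nu(A)|\,\Pi(dA)$, where $\Pi$ is a measure of mass at most $4$ on the open and closed half-lines $A$. Fix $A$ and put $\xi_i=\nu_i(A)-Q(A)$ and $\E_i=\E(\,\cdot\,|\cF_i)$. The bounds (\ref{gamma}) extend to open half-lines by dominated convergence. We use regular conditional distributions, so that all terms below are measurable in $A$.

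Let $u_i=\sum_{r=-q}^{q-1}\xi_{i+r}$ and
\[
d_i=\E_iu_i-\E_{i-1}u_i,\qquad\eta_i=\E_iu_i-\sum_{r=1}^q\xi_{i-r},\qquad\rho_i=\E_i\xi_{i+q}+\xi_{i-q}-\E_i\xi_{i-q}.
\]
The identity $u_{i+1}=u_i+\xi_{i+q}-\xi_{i-q}$ gives
\begin{equation}\label{gordin}
\xi_i=d_{i+1}+\eta_i-\eta_{i+1}+\rho_i .
\end{equation}
The $d_i$ are stationary martingale differences. All $\xi_i$ take values in one interval of length $1$ that contains $0$. Hence $|\eta_i|\leq2q$, and $\E|\rho_i|\leq2\gamma_q$ by (\ref{gamma}).

To bound $\E d_1^2$, split $u_1$ into $u^+=\sum_{r=1}^q\xi_r$ and $u^-=\sum_{r=1-q}^0\xi_r$. Put $\xi_r^\perp=\xi_r-\E_0\xi_r$. By orthogonality and stationarity,
\begin{align*}
\E(\E_1u^+-\E_0u^+)^2&=\E\Big(\sum_{r=0}^{q-1}\E_0\xi_r\Big)^2-\E\Big(\sum_{r=1}^{q}\E_0\xi_r\Big)^2\leq2\Gamma(q),\\
\E(\E_1u^--\E_0u^-)^2&=\E\Big(\sum_{r=1-q}^{0}\xi_r^\perp\Big)^2-\E\Big(\sum_{r=-q}^{-1}\xi_r^\perp\Big)^2\leq4\Gamma(q).
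\end{align*}
In each line we used $a^2-b^2\leq|a-b|(|a|+|b|)$ and (\ref{gamma}), with $|a-b|\leq1$ and $|a-b|\leq2$, respectively. Thus $\E d_1^2\leq12\Gamma(q)$.

A sum over $I_r$ is a difference of two partial sums of a martingale. Doob's inequality therefore gives $\E\max_{r\leq K}(\sum_{i\in I_r}d_{i+1})^2\leq16K\E d_1^2$. It follows that $M(A)=\sup_r|\sum_{i\in I_r}d_{i+1}|/\max(r,m)$ satisfies
\[
\E M(A)^2\leq\sum_{l\geq0}\frac{16\cdot2^{l+1}m\,\E d_1^2}{(2^lm)^2}\leq\frac{C\Gamma(q)}m .
\]
Let $R_i=\int|\rho_i|\,d\Pi$. This sequence is stationary with $\E R_i\leq8\gamma_q$. Summing (\ref{gordin}) over $I_r$ and integrating over $A$, we get
\[
\frac{\|\sum_{i\in I_r}(\nu_i-Q)\|_H}{\max(r,m)}\leq\int M\,d\Pi+\frac{16q}m+\frac1r\sum_{i\in I_r}R_i .
\]
The second term is at most $\epsilon/3$. The first exceeds $\epsilon/3$ with probability at most $C\Gamma(q)/(\epsilon^2m)$, by the Cauchy--Schwarz and Markov inequalities. By Theorem \ref{erg}, the supremum of the third over $r$ exceeds $\epsilon/3$ with probability at most $24\gamma_q/\epsilon$. Since $\gamma_q\leq\Gamma(q)/(q+1)\leq48\Gamma(q)/(\epsilon m)$ and $q\leq\epsilon m$, the lemma follows.
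\end{proof}

The next proposition allows one arbitrary term, which accounts for the block containing the change.

\begin{prop}\label{P1}
Let $(\nu_i')$ and $(\nu_i'')$ be stationary sequences of random probability measures with means $Q_1$ and $Q_2$, both with dependence coefficients $\gamma_k$. Let $1\leq\kappa<N$. Put $\nu_i=\nu_i'$ for $i\leq\kappa$ and $\nu_i=\nu_i''$ for $i\geq\kappa+2$, and let $\nu_{\kappa+1}$ be any random probability measure. Define $\delta=w(Q_1,Q_2)$ and
\begin{gather*}
W(k)=\sum_{i=1}^k\sum_{l=k+1}^Nw(\nu_i,\nu_l),\qquad g(k)=\min(k,\kappa)\big(N-\max(k,\kappa)\big),\\
R(k)=W(k)-\delta g(k).
\end{gather*}
The following statements hold with an absolute constant $C$.
\begin{enumerate}[(i)]
\item Let $0<m\leq N$ and $0<\epsilon\leq1$. Outside an event of probability at most $C\Gamma(\epsilon m)/(\epsilon^2m)$, for all $1\leq k<N$,
\begin{align}
|R(k)|&\leq\epsilon\max(k,m)\max(N-k,m),\label{Ra}\\
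|R(k)-R(\kappa)|&\leq\epsilon N\max(|k-\kappa|,m).\label{Rb}
\end{align}
\item Let $\delta\neq0$ and $\tau=\min(\kappa,N-\kappa)/N$. The smallest maximiser $\hat\kappa$ of $|W|$ satisfies
\[
\p(|\hat\kappa-\kappa|\geq m)\leq C\,\frac{\Gamma(m\tau|\delta|)}{m\tau^2\delta^2},\qquad m>0 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
\textit{(i)} We may assume $\epsilon m\geq96$. Let $H=Q_1+Q_2$. Put $Q_I=Q_1$ for an interval $I\subset(0,\kappa]$ and $Q_I=Q_2$ for an interval $I\subset(\kappa,N]$, and let $D(I)=\|\sum_{i\in I}(\nu_i-Q_I)\|_H$. Replacing $\nu_{\kappa+1}$ by $\nu_{\kappa+1}''$ changes $D(I)$ by at most $4\leq\epsilon m/24$. Apply Lemma \ref{HR} four times, with $\epsilon/24$ in place of $\epsilon$. Outside an event of the stated probability,
\[
D(I)\leq\frac\epsilon{12}\max(|I|,m)
\]
for all such intervals that have $0$, $\kappa$ or $N$ as an endpoint.

Let $k\leq\kappa$ and $I_1=(0,k]$, $I_2=(k,\kappa]$, $I_3=(\kappa,N]$. Write $n_a=|I_a|$, $\bar n_a=\max(n_a,m)$ and
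\[
R_{ab}=\sum_{i\in I_a}\sum_{l\in I_b}\big(w(\nu_i,\nu_l)-w(Q_{I_a},Q_{I_b})\big).
\]
Apply Lemma \ref{Lip} to the averages of the $\nu_i$ over $I_a$ and $I_b$. Its proof uses only that $H$ dominates the two reference measures, so it also applies when $Q_{I_a}=Q_{I_b}$. We obtain
\[
|R_{ab}|\leq4n_bD(I_a)+4n_aD(I_b)\leq\frac\epsilon3(n_b\bar n_a+n_a\bar n_b).
\]
Since $w(Q_1,Q_1)=0$, we have $R(k)=R_{12}+R_{13}$ and $R(\kappa)=R_{13}+R_{23}$. Therefore
\begin{align*}
|R(k)|&\leq\frac\epsilon3\big((N-k)\bar n_1+k(\bar n_2+\bar n_3)\big),\\
|R(k)-R(\kappa)|&\leq\frac\epsilon3\big((n_1+n_3)\bar n_2+n_2(\bar n_1+\bar n_3)\big).
\end{align*}
This yields (\ref{Ra}) and (\ref{Rb}). For $k>\kappa$ use the intervals $(0,\kappa]$, $(\kappa,k]$, $(k,N]$ and $w(Q_2,Q_2)=0$ in the same way.

\textit{(ii)} We may assume $m\leq N$ and, after replacing $(W,\delta)$ by $(-W,-\delta)$ if necessary, $\delta>0$. Use (i) with $\epsilon=\tau\delta/5$. We have $g(\kappa)-g(k)\geq\tau N|k-\kappa|$, $g(k)\geq0$ and $g(\kappa)\geq\tau N^2/2$. For $|k-\kappa|\geq m$, (\ref{Rb}) and (\ref{Ra}) give
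\[
W(\kappa)-W(k)\geq(\tau\delta-\epsilon)N|k-\kappa|>0,\qquad W(\kappa)+W(k)\geq(\tau\delta/2-2\epsilon)N^2>0 .
\]
Hence no such $k$ maximises $|W|$.
\end{proof}

It remains to show that the block summaries concentrate as fast as means of independent variables.

\begin{prop}\label{P2}
Under Assumption \ref{A2} there are an integer $j_0$, a power of two $s_0$ and real numbers $c_j$ such that
\[
\p\big(3^{j/2}|V_1^{s_0,j}-c_j|>s_0\big)\leq1/20\qquad\text{for all }j\geq j_0 .
\]
\end{prop}

\begin{proof}
We use that $1\leq\lambda_j\leq\lambda_{j+1}\leq2\lambda_j$. For a scale $s\geq1$, to be fixed later, let
\[
v_j=\min_{c\in\R}\E\min\big(3^j(V_1^{s,j}-c)^2/s^2,\ \lambda_j^2\big).
\]
The expectation is continuous in $c$, is at most $\lambda_j^2$, and tends to $\lambda_j^2$ as $|c|\to\infty$. So the minimum is attained at some $c_j$. At level $j$ put
\[
A_r=3^{j/2}(V_r^{s,j}-c_j)/s,\quad r=1,2,3,\qquad G_j(x)=\p(|A_1|>x).
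\]
Markov's inequality gives
\begin{equation}\label{markov}
G_j(x)\leq v_j/x^2,\qquad0<x\leq1 .
\end{equation}
By (\ref{T}),
\[
A':=3^{(j+1)/2}(V_1^{s,j+1}-c_j)/s=\sqrt3\,\phi,\qquad\text{where }\phi=\phi_{\lambda_j}(A_1,A_2,A_3).
\]

\textit{Step 1: a recursion for $v_j$.} Let $\psi(x)=\med(-\lambda_j,x,\lambda_j)$ and $S=\sum_{r=1}^3\psi(A_r)/\sqrt3$. Since $\E\psi(A_r)^2=v_j$, Lemma \ref{blocks}(ii) applied to $\psi(A_r)/\lambda_j$ gives $\Var S\leq v_j+16\lambda_j^2\varrho_j$. If all $|A_r|\leq\lambda_j$, their mean and median differ by at most $2\lambda_j/3$, and so $A'=S$. Hence
\begin{equation}\label{vrec}
v_{j+1}\leq\E\min\big((A'-\E S)^2,\lambda_{j+1}^2\big)\leq v_j+16\lambda_j^2\varrho_j+12\lambda_j^2G_j(\lambda_j).
\end{equation}

\textit{Step 2: a recursion for $G_j$.} Let $\eta=4^{-47}$. We claim that $v_j,v_{j+1}\leq\eta$ implies
\begin{equation}\label{Grec}
G_{j+1}(x)\leq3G_j(1.1x)\,1_{\{x<4\lambda_j\}}+3G_j(x/4)^2+480\varrho_j,\qquad x\geq1 .
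\end{equation}
We have $G_{j+1}(x)=\p(|A'-b|>x)$ for a constant $b$. By (\ref{markov}), with positive probability the four numbers $|A_1|$, $|A_2|$, $|A_3|$, $|A'-b|$ are all at most $1/300$. Since $|\phi|\leq\max_r|A_r|$, this forces $|b|\leq(1+\sqrt3)/300<0.01$. For $x\geq1$, the inequality $|A'-b|>x$ therefore implies $|\phi|>0.57x$.

Let $B$ be the event that at least two of the $|A_r|$ exceed $0.3x$. Let $u(z)$ be $0$ for $|z|\leq x/4$, $1$ for $|z|\geq0.3x$, and linear in between. Its Lipschitz constant is at most $20$. By Lemma \ref{blocks}(ii),
\[
\p(B)\leq\sum_{r<r'}\E u(A_r)u(A_{r'})\leq3G_j(x/4)^2+480\varrho_j .
\]
Suppose that $B$ does not occur and $|\phi|>0.57x$. The median of the $A_r$ is then at most $0.3x$ in absolute value. As $\phi$ lies between the median and the mean, the mean exceeds $0.57x$ in absolute value. Thus $\max_r|A_r|>1.71x-0.6x>1.1x$. As $\phi$ is within $\lambda_j$ of the median, we also have $0.27x<\lambda_j$, so $x<4\lambda_j$. This proves (\ref{Grec}).

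\textit{Step 3: choice of $j_0$ and $s_0$.} Let $C_0=480\cdot5^{22}/\eta$. For $j\geq j_0$ define
\begin{gather*}
\varepsilon_{j_0}=0,\qquad\varepsilon_{j+1}=\varepsilon_j/2+C_0\lambda_{j+1}^{22}\varrho_j,\\
g_j(x)=\eta x^{-22}\big(e^{-\sqrt x}+\varepsilon_j\big),\qquad\sigma_j=16\lambda_j^2\varrho_j+12\lambda_j^2g_j(\lambda_j).
\end{gather*}
These quantities do not depend on $s$. Solving the recursion and using that $\lambda_j$ increases, we find
\[
\sup_{j\geq j_0}\varepsilon_j\leq2C_0\sup_{j\geq j_0}\lambda_{j+1}^{22}\varrho_j,\qquad
\sum_{j\geq j_0}\lambda_j^{-20}\varepsilon_j\leq2C_0\sum_{j\geq j_0}\lambda_{j+1}^2\varrho_j .
\]
Moreover, $\lambda_j^2g_j(\lambda_j)=\eta\lambda_j^{-20}((j+3)^{-1}+\varepsilon_j)$ and $\sum_j\lambda_j^{-20}/(j+3)<\infty$. By Lemma \ref{blocks}(i) we can fix $j_0$ so large that
\[
\sup_{j\geq j_0}\varepsilon_j\leq1,\qquad\sum_{j\geq j_0}\sigma_j\leq\eta/6 .
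\]
For every $s$ we have $|V_1^{s,j_0}|\leq\max_{1\leq i\leq\ell_{j_0}}|Y_i|$. By dominated convergence, $v_{j_0}\to0$ as $s\to\infty$. Fix a power of two $s=s_0$ with $v_{j_0}\leq\min(\eta/6,\,g_{j_0}(5\lambda_{j_0}))$.

\textit{Step 4: induction.} We show that for all $j\geq j_0$
\begin{equation}\label{ind}
v_j\leq\frac\eta6+\sum_{i=j_0}^{j-1}\sigma_i\leq\frac\eta3,\qquad G_j(x)\leq g_j(x)\quad\text{for }0<x\leq5\lambda_j .
\end{equation}
For $x\leq1$ the second bound follows from the first and (\ref{markov}), so only $x\geq1$ has to be considered. For $j=j_0$ and $1\leq x\leq5\lambda_{j_0}$ we have $G_{j_0}(x)\leq v_{j_0}\leq g_{j_0}(x)$.

Assume (\ref{ind}) for some $j$. Then (\ref{vrec}) gives $v_{j+1}\leq v_j+\sigma_j$, which is the first bound for $j+1$. In particular, (\ref{Grec}) is available. Let $1\leq x\leq5\lambda_{j+1}$. Then $x/4\leq5\lambda_j$, and $1.1x\leq5\lambda_j$ whenever $x<4\lambda_j$. The three terms in (\ref{Grec}) are therefore bounded, in turn, by
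\begin{align*}
3g_j(1.1x)&\leq3\cdot1.1^{-22}g_j(x)\leq0.4\,g_j(x),\\
3g_j(x/4)^2&\leq6\cdot4^{44}\eta^2x^{-44}\big(e^{-\sqrt x}+\varepsilon_j^2\big)\leq0.1\,g_j(x),\\
480\varrho_j&\leq\eta x^{-22}\,C_0\lambda_{j+1}^{22}\varrho_j .
\end{align*}
Their sum is at most $\eta x^{-22}(e^{-\sqrt x}/2+\varepsilon_{j+1})\leq g_{j+1}(x)$. This proves (\ref{ind}). Finally, $G_j(1)\leq v_j\leq1/20$ for all $j\geq j_0$, which is the assertion.
\end{proof}

\section{Auxiliary results from the literature}\label{lit}

We state the classical results used above. The first is the covariance inequality for bounded variables.

\begin{lemma}[Ibragimov, 1962]\label{cov}
If $\zeta$ is $\cF_0$-measurable, $\xi$ is $\sigma(Z_t,\,t\geq q)$-measurable and $|\zeta|,|\xi|\leq1$, then $|\Cov(\zeta,\xi)|\leq4\alpha_q$.
\end{lemma}

Let $\xi,\xi',\xi''$ take values in $[0,1]$, where $\xi'$ is $\sigma(Z_t,\,t\geq q)$-measurable and $\xi''$ is $\cF_0$-measurable. Apply the lemma to $2\xi'-1$ and the sign of $\E(\xi'|\cF_0)-\E\xi'$. Since conditional expectation is a contraction in $L_1$, we obtain
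\begin{equation}\label{approx}
\E|\E(\xi|\cF_0)-\E\xi|\leq2\alpha_q+2\E|\xi-\xi'|,\qquad\E|\xi-\E(\xi|\cF_0)|\leq2\E|\xi-\xi''| .
\end{equation}

The maximal ergodic inequality was used in Lemma \ref{HR}, in both directions of time. It does not require ergodicity.

\begin{theorem}[see Krengel, 1985, Section 1.2]\label{erg}
If $(R_i)$ is stationary and nonnegative, then for all $\epsilon>0$
\[
\p\Big(\sup_{r\geq1}\frac1r\sum_{i=1}^rR_i>\epsilon\Big)\leq\frac{\E R_1}\epsilon .
\]
\end{theorem}

The last two results entered the lower bounds.

\begin{lemma}[Paley--Zygmund; see Kahane, 1985]\label{PZ}
If $\Lambda\geq0$ and $0<\E\Lambda^2<\infty$, then $\p(\Lambda\geq t\E\Lambda)\geq(1-t)^2(\E\Lambda)^2/\E\Lambda^2$ for $0<t<1$. In particular, a finite linear combination $S$ of independent uniform signs is symmetric with $\E S^4\leq3(\E S^2)^2$, and hence satisfies $\p(S\leq-\frac12\sqrt{\E S^2})\geq3/32$.
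\end{lemma}

\begin{theorem}[Kolmogorov and Rozanov, 1960]\label{KR}
For a stationary Gaussian process $(Y_t)$, the coefficient $\alpha_k$ is at most the supremum of the correlations between finite linear combinations of $(Y_t)_{t\leq0}$ and of $(Y_t)_{t\geq k}$.
\end{theorem}

\section*{References}
\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, J. (1994). Least squares estimation of a shift in linear processes. \emph{J. Time Ser. Anal.} 15, 453--472.
\item Ben Hariz, S., Wylie, J.\,J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. \emph{Ann. Statist.} 35, 1802--1826.
\item Betken, A. (2017). Change point estimation based on Wilcoxon tests in the presence of long-range dependence. \emph{Electron. J. Stat.} 11. arXiv:1612.08261.
\item Chan, N.\,H., Ng, W.\,L., Yau, C.\,Y. and Yu, H. (2021). Optimal change-point estimation in time series. \emph{Ann. Statist.} 49, 2336--2355.
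\item Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.} 74. arXiv:1910.12486.
\item Dedecker, J. and Merlev\`ede, F. (2017). Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. \emph{Bernoulli} 23, 2083--2127.
\item Dedecker, J. and Sauli\`ere, G. (2017). The Mann--Whitney U-statistic for $\alpha$-dependent sequences. \emph{Math. Methods Statist.} 26. arXiv:1611.06828.
\item Dehling, H., Fried, R., Garc\'ia, I. and Wendler, M. (2015). Change-point detection under dependence based on two-sample U-statistics. In \emph{Asymptotic Laws and Methods in Stochastics}, Springer. arXiv:1304.2479.
\item Dehling, H., Vogel, D., Wendler, M. and Wied, D. (2017). Testing for changes in Kendall's tau. \emph{Econometric Theory} 33, 1352--1386.
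\item Dehling, H., Vuk, K. and Wendler, M. (2022). Change-point detection based on weighted two-sample U-statistics. \emph{Electron. J. Stat.} 16. arXiv:2003.12573.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\item D\"umbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. \emph{Ann. Statist.} 19, 1471--1495.
\item Gerstenberger, C. (2017). Robust estimation of change-point location. arXiv:1701.02271.
\item Gordin, M.\,I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.
\item Helson, H. and Sarason, D. (1967). Past and future. \emph{Math. Scand.} 21, 5--16.
\item Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. \emph{Studia Math.} 52, 159--186.
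\item Ibragimov, I.\,A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
\item Ibragimov, I.\,A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 135--141.
\item Ibragimov, I.\,A. and Rozanov, Y.\,A. (1978). \emph{Gaussian Random Processes}. Springer.
\item Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.
\item Kolmogorov, A.\,N. and Rozanov, Y.\,A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.
\item Krengel, U. (1985). \emph{Ergodic Theorems}. De Gruyter.
\item Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.
\item Rousseeuw, P.\,J. and Bassett, G.\,W. (1990). The remedian: a robust averaging method for large data sets. \emph{J. Amer. Statist. Assoc.} 85, 97--104.
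\item Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51. arXiv:2010.11470.
\end{list}

\end{document}
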